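\documentclass[10pt,technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{problem}{\bf Problem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Explicit Reference Governors with Polylogarithmic Settling Time
for Analytic Nonlinear Systems Subject to Narrow Output Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast a pre-compensated nonlinear system can be steered
through output constraints that leave a small clearance $\delta$. The system is
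assumed real-analytic, with exponentially stable equilibria and unit static gain
from the reference to the constrained output. It starts near rest, and any
further constraints have a fixed slack. Governors whose current reference is
always safe to hold, such as the Explicit Reference Governor, are shown to need
a time of order $1/\delta$ to run along a passage whenever the linearized system
is observable from the transverse output. Two closed-form governors that drop
this requirement are proposed. Let $L=\log(1/\delta)$. The first uses a model of
the plant and settles in time $O(L\log L)$. The second uses only the measured
output and one bound on the plant, and settles in time $O(L^2\log L)$. Both
follow a geometric route, which is constructed for bounded convex sets and,
uniformly, for semialgebraic sets of bounded dimension and complexity. Nothing
is assumed about relative degree or zero dynamics. In the worst case over plants
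with uniform bounds and unrestricted dimension, no controller improves on the
order $L\log L$. A plant with two states already requires time $L-6$.
\end{abstract}

\section{Introduction}

When a stabilizing controller is already in place, constraints can be enforced
by shaping its reference. Schemes that do so are known as reference governors,
see the survey \cite{survey}. Garone and Nicotra \cite{GN} showed that, for
continuous time nonlinear systems, this can be done without predictions or
online optimization. Their Explicit Reference Governor (E-RG) assigns the
derivative of the reference by a formula that keeps a Lyapunov function below a
threshold. They accepted a loss of speed with respect to Model Predictive
Control (MPC), and pointed to nonconvex constraints as the next step.

Nonconvex constraints have since been handled by navigation fields \cite{NG}, by
directional metrics \cite{LAA} and by chains of admissible sets over unions of
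polytopes \cite{CK}. A closed-form governor based on barrier functions is given
in \cite{NGN}. These schemes inherit the safety principle of \cite{GT,GK}: the
constraints must remain satisfied if the applied reference is frozen. Its cost
is most visible in narrow passages, where the reference has to slow down as the
clearance shrinks. MPC and extended command governors \cite{GO} are not bound by
this principle, but they optimize online.

A second line of work concerns accurate tracking. Stable inversion \cite{DCP} is
exact, but it is noncausal and needs a relative degree and hyperbolic zero
dynamics. Freedom in the timing of a path removes the $L_2$ limitations due to
unstable zeros \cite{AHK}. Low-gain integral action \cite{DL,SP} needs little
knowledge of a stable nonlinear plant, but its tracking error is in general
proportional to the speed.

This paper asks how the settling time must grow as the clearance $\delta$ tends
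to zero, and whether a closed-form law can attain that growth. The plants are
analytic and exponentially stable, with unit static gain to the tightly
constrained output. For a transfer of unit length from rest, and with
$L=\log(1/\delta)$, the results are as follows.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Scheme & Settling time & Scope\\ \hline
Safe under a frozen reference & $\Omega(1/\delta)$ &
along any observable passage (Theorem \ref{th:frozen})\\
Closed form, model-free & $O(L^2\log L)$ & every plant (Theorem \ref{th:main})\\
Closed form, model-based & $O(L\log L)$ & every plant (Theorem \ref{th:main})\\
Any controller & $\Omega(L\log L)$ &
worst plant, any dimension (Theorem \ref{th:all})\\ \hline
\end{tabular}
\end{center}
Thus the frozen-reference principle is exponentially costly in this setting,
while giving up online optimization costs only a constant factor in the worst
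case. The upper bounds keep the same order for all semialgebraic constraint sets
of given dimension and complexity (Theorem \ref{th:semi}).

Several ingredients are classical. Iterating a correction a number of times
proportional to the slow time scale is the mechanism of exponentially accurate
averaging \cite{Nei} and of superadiabatic expansions \cite{Ber}. The
model-based law runs the update of iterative learning control \cite{AKM} on
simultaneous copies of the model. The model-free law is a high-order disturbance
observer, cf.\ \cite{KRK}. Cascades of moving averages are used for cutoff
functions \cite[Sec.~1.3]{Hor} and for trajectory generation \cite{BM}. The
covering of algebraic curves by annuli, and the doubly logarithmic size of the
latter, are taken from \cite[Sec.~1.2]{BN}. The contribution lies in the
settling time bounds, which require nonlinear closed-loop estimates uniform in
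the order of the governor, and in the lower bounds.

\section{System Description and Problem Statement}

Throughout, $|\cdot|$ is the maximum norm or the norm it induces on multilinear
maps. Consider the pre-compensated system
\begin{equation}\label{sys}
\dot x=f(x,g),\qquad y=h(x,g),\qquad x\in\R^n,\quad g,y\in\R^m,
\end{equation}
and let $x_g$ be the steady state for the constant reference $g$. With
$e=x-x_g$, define
\[
F(e,g)=f(x_g+e,g),\quad H(e,g)=h(x_g+e,g)-g,\quad
\Xi(g)=\frac{\partial x_g}{\partial g},\quad A(g)=D_eF(0,g).
\]
Let $\G\subset\R^m$ be a compact set of operating references.

\begin{assumption}\label{as}
There is $M\ge1$ such that, for $\dist(g,\G)<1/M$ and $|e|<1/M$, the maps above
are smooth and
\begin{enumerate}
\item $F(0,g)=0$ and $H(0,g)=0$ (unit static gain);
\item $|D^jF|,\ |D^jH|,\ |D^j\Xi|\le M^{j+1}j!$ for all $j\ge0$ (analyticity);
\item $|\exp(A(g)t)|\le M\exp(-t/M)$ for all $t\ge0$ (exponential stability).
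\end{enumerate}
\end{assumption}

Items 2) and 3) hold for some $M$ whenever $f$, $h$ and $x_g$ are real-analytic
and $A(g)$ is Hurwitz on $\G$. The constraints are
\begin{equation}\label{con}
y(t)\in\Y,\qquad \dist(g(t),\G)\le\eta,\qquad |x(t)-x_{g(t)}|\le\eta,
\qquad\forall t\ge0,
\end{equation}
where $\Y\subset\R^m$ is any closed set and $0<\eta\le1/(2M)$. For $\eta$ small,
the last two conditions imply any finite family of continuous state or input
constraints that hold strictly at the equilibria over $\G$. The references with
\emph{clearance} $\delta$ form the set
\[
\Y_\delta=\{v\in\G:\ |y-v|\le\delta\Rightarrow y\in\Y\}.
\]
It is always assumed that $L=\log(1/\delta)\ge3$.

An \emph{arc} of length $\ell$ is a smooth map $\gamma:[0,\ell]\to\Y_\delta$
such that
\begin{equation}\label{arc}
|\gamma^{(j)}|\le j!\qquad\forall j\ge1 .
\end{equation}
A \emph{route} is a concatenation of $n_a\ge1$ arcs, possibly with corners. Its
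length is the sum of their lengths. Routes depend only on the geometry of $\Y$
and are constructed in Section \ref{sec:routes}.

\begin{problem}
Let (\ref{sys}) start at rest at a reference in $\Y_\delta$, and let $r(t)$ be a
piecewise constant desired reference, revealed online. Generate $g(t)$ so that
\begin{itemize}
\item constraints (\ref{con}) hold for every $r(t)$;
\item if $r(t)=\bar r$ for $t\ge t_0$ and a route leads to $\bar r$, then
$|y(t)-\bar r|\le\delta$ for all $t\ge t_0+T$, with a \emph{settling time} $T$
as small as possible.
\end{itemize}
\end{problem}

\begin{remark}
If the static map from the reference to the tightly constrained outputs has an
analytic right inverse, composing with it gives unit static gain. Some condition
of this kind is needed. Indeed, a tight constraint $|x-x_g|\le\delta$ forces
$|\dot x|=O(\delta)$ under any controller.
\end{remark}

\section{A General High-Order Reference Governor}

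The governor has two parts. The first moves a virtual reference $v(t)$ along the
route, with control over $k+1$ of its derivatives, where
\[
k=\lceil\log_2(2/\delta)\rceil .
\]
The second chooses $g$ so that $|y-v|\le2^{-k}$. The applied reference may leave
$\Y$, so freezing it need not be safe. What can always be done safely is to stop
the clock that drives $v$.

\subsection{The virtual reference}

Fix a time scale $\tau\ge1$ and a gain $\kappa>0$. On the current arc $\gamma$,
let
\begin{equation}\label{gen}
\dot\theta_0\in\{0,\kappa/\tau\},\qquad
\theta_j(t)=\frac{j}{4\tau}\int_{t-4\tau/j}^{t}\theta_{j-1}(\sigma)\,d\sigma
\quad(j=1,\dots,k+1),\qquad v=\gamma(\theta_{k+1}),
\end{equation}
where all $\theta_j$ start from zero with zero history. The memory of this
cascade is $T_f=4\tau\sum_{j=1}^{k+1}1/j$.

The clock $\theta_0$ runs until the arc ends or $r$ changes. It is then held for
a time $T_f+1$, during the last unit of which $v$ is constant. After that,
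(\ref{gen}) is restarted on the next arc or, if $r$ has changed, on the first
arc of a route from the current $v$ to the current $r$. If $v=r$ or no route is
available, $v$ stays constant.

\subsection{The applied reference}

The \emph{model-based law} runs $k$ copies of (\ref{sys}) in real time:
\begin{equation}\label{mb}
g_0=v,\qquad \dot{\hat x}_j=f(\hat x_j,g_j),\qquad
g_{j+1}=g_j+v-h(\hat x_j,g_j)\quad(j=0,\dots,k-1),\qquad g=g_k,
\end{equation}
with $\hat x_j(0)=x_{v(0)}$. The \emph{model-free law} is the linear output
feedback
\begin{equation}\label{mf}
\dot z_j=a\Big(y-v+\sum_{i>j}z_i\Big)\quad(j=1,\dots,k),\qquad
g=v-\sum_{j=1}^kz_j,
\end{equation}
with $z_j(0)=0\in\R^m$ and $a>0$.

\begin{theorem}\label{th:main}
There are positive constants $\kappa,c_a,c_p,C_\tau,C$, depending only on $M$
and $\eta$, with the following property. Let (\ref{sys}) satisfy Assumption
\ref{as}, with $v(0)\in\Y_\delta$ and $x(0)=x_{v(0)}$. Apply (\ref{gen})
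together with either
\[
(\ref{mb})\ \text{ and }\ \tau=C_\tau k,\qquad\text{or}\qquad
(\ref{mf})\ \text{ and }\ \tau=C_\tau k^2,\ a=c_a/k .
\]
Then:
\begin{itemize}
\item[a)] for every $r(t)$, the solution exists for all $t\ge0$, it satisfies
$|y-v|\le\delta/2$, and constraints (\ref{con}) hold;
\item[b)] if $r(t)=\bar r$ for $t\ge t_0$ and the route used to reach $\bar r$
has $n_a$ arcs and length $\ell$, then $(x,g)\to(x_{\bar r},\bar r)$ and
\begin{equation}\label{time}
T\le CL\,(\ell+n_a\log L)\ \text{ for (\ref{mb})},\qquad
T\le CL^2(\ell+n_a\log L)\ \text{ for (\ref{mf})};
\end{equation}
\item[c)] (\ref{con}) and (\ref{time}) remain valid if $x(0)\ne x_{v(0)}$, a
continuous disturbance $w$ is added to $\dot x$, and a continuous noise $\nu$ is
added to the measurement of $y$, provided that
$|x(0)-x_{v(0)}|+\sup|w|+\sup|\nu|\le c_p\delta/k$.
\end{itemize}
\end{theorem}

\subsection{Preliminary estimates}

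In the rest of this section, $C$ denotes constants that depend only on $M$ and
$\eta$. In particular, they do not depend on $n$, $m$, $\tau$ or the number of
derivatives involved. Signals are extended to $t\le0$ by their rest values. For
$u\in C^N$, let
\[
[u]_N(t)=\sum_{j=1}^N\frac{\tau^j}{j!}|u^{(j)}(t)|,\qquad
|u|_N=|u|+[u]_N,\qquad \|u\|_N=\sup_t|u|_N(t),
\]
where the supremum is over $\R$ or over a given horizon $(-\infty,\bar t\,]$.
The Leibniz rule and the definitions give
\begin{equation}\label{jets}
|u_1u_2|_N\le|u_1|_N|u_2|_N,\qquad [u]_{N+1}\le\tau|\dot u|_N,\qquad
|\dot u|_N\le\frac{N+1}{\tau}|u|_{N+1}.
\end{equation}
If $\mu$ is a causal scalar filter whose impulse response is a measure of total
variation $|\mu|$, then $\|\mu u\|_N\le|\mu|\,\|u\|_N$. Composition of Taylor
polynomials gives
\begin{equation}\label{comp}
[\Phi(u)]_N(t)\le\sum_{i\ge1}\frac{|D^i\Phi(u(t))|}{i!}\,[u]_N(t)^i .
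\end{equation}
Hence, if $\Phi$ is $F$, $H$, $\Xi$ or one of their derivatives of order at most
two, then
\begin{equation}\label{comp2}
[u]_N\le\frac1{4M}\quad\Rightarrow\quad
|\Phi(u)|\le C,\qquad[\Phi(u)]_N\le C[u]_N .
\end{equation}

Let $d=\D[g]=y-g$ be the lag of the plant started at rest. It is given by
\begin{equation}\label{err}
\dot e=F(e,g)-\Xi(g)\dot g,\qquad d=H(e,g).
\end{equation}
Given $\varepsilon>0$, call $g$ \emph{slow of order $N$} if $g\in C^{N+1}$ is
constant for $t\le0$, $\dist(g,\G)\le\eta$ and
$\tau\|\dot g\|_N\le\varepsilon$.

\begin{lemma}\label{le:plant}
There are $\varepsilon\in(0,1]$ and $C_0\ge1$, depending only on $M$, such that
the following holds for every $N\ge0$, $\tau\ge1$ and every horizon.
\begin{itemize}
\item[a)] If $g$ is slow of order $N$, the solution from rest exists and
$\|e\|_N,\|d\|_N\le C_0\|\dot g\|_N$. On an infinite horizon, $\limsup|e|$ and
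$\limsup|d|$ are at most $C_0\limsup|\dot g|$.
\item[b)] If $u=0$ for $t\le0$ and $g+\lambda u$ is slow of order $N$ for all
$\lambda\in[0,1]$, then
\[
\|\D[g+u]-\D[g]\|_N\le C_0\big(\|\dot u\|_N+\|u\|_N/\tau\big).
\]
\item[c)] Let $g$ be slow of order $0$, and let $u$ be $C^1$ for $t\ge0$ with
$u(0)=0$. Apply $g+u$, add a continuous $w$ to $\dot x$, and put
$p=|x(0)-x_{g(0)}|+\|w\|_0$. If $p,\|u\|_0,\|\dot u\|_0\le\varepsilon$, then the
solution exists, and $e$ and $d$ differ from those in a) by at most
$C_0(\|\dot u\|_0+\|u\|_0/\tau+p)$.
\end{itemize}
\end{lemma}

\pf Consider first a linear equation $\dot\zeta=\A(t)\zeta+b(t)$, with $\zeta=0$
for $t\le0$, $\A,b\in C^N$ and
\begin{equation}\label{small}
|\dot g|+|\A-A(g)|+[\A]_N\le\varepsilon_1 .
\end{equation}
Let $T_0=M\log(4M)$, so that $M\exp(-T_0/M)=1/4$. Fix $t_1$, and put
$A_1=A(g(t_1))$ and $I=[t_1-T_0,t_1]$. For $\varepsilon_1$ small in terms of
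$M$, one has $|\A-A_1|_N\le(1+CT_0)\varepsilon_1\le1/(4M^2)$ on $I$.
Differentiate the equation $\dot\zeta=A_1\zeta+(\A-A_1)\zeta+b$ up to $N$ times,
apply variation of constants on $I$, and sum with weights $\tau^j/j!$. Since
$\int_0^\infty|\exp(A_1t)|dt\le M^2$, the result is
\[
|\zeta|_N(t_1)\le\tfrac12\sup_I|\zeta|_N+M^2\sup_I|b|_N .
\]
Taking suprema over finite horizons yields
\begin{equation}\label{lin}
\|\zeta\|_N\le2M^2\|b\|_N .
\end{equation}
When $\|b\|_N$ is finite, the same inequality then holds for the upper limits as
$t\to\infty$. If $N=0$ and $\zeta(0)\neq0$, using $I=[0,t_1]$ for $t_1<T_0$ adds
$2M|\zeta(0)|$ to the right-hand side of (\ref{lin}).

a) Equation (\ref{err}) has the above form, with
$\A=\int_0^1D_eF(\sigma e,g)d\sigma$ and $b=-\Xi(g)\dot g$. By (\ref{jets}),
$[g]_N\le\varepsilon$. As long as $|e|_N\le\sqrt\varepsilon$, (\ref{comp2})
bounds the left-hand side of (\ref{small}) by $C\sqrt\varepsilon$. For
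$\varepsilon$ small, (\ref{lin}) therefore gives
$\|e\|_N\le C\|\dot g\|_N\le C\varepsilon<\sqrt\varepsilon<1/M$. By continuity,
$|e|_N$ never reaches $\sqrt\varepsilon$, and the solution exists on the whole
horizon. The bound on $d$ follows from
$d=\big(\int_0^1D_eH(\sigma e,g)d\sigma\big)e$. The upper limits are bounded in
the same way, with $N=0$.

b) Let $e,d$ be the response to $g_\lambda=g+\lambda u$, and let
$\zeta=\partial_\lambda e$. Then
\[
\dot\zeta=D_eF\,\zeta+D_gF\,u-D\Xi(u,\dot g_\lambda)-\Xi\dot u,\qquad
\partial_\lambda d=D_eH\,\zeta+D_gH\,u ,
\]
with all maps evaluated at $(e,g_\lambda)$. Since $D_gF$ and $D_gH$ vanish at
$e=0$, the factorization used in a) gives
$|D_gF|_N,|D_gH|_N\le C|e|_N\le C/\tau$. Moreover,
$|\dot g_\lambda|_N\le1/\tau$, and $\A=D_eF$ satisfies (\ref{small}). By
(\ref{lin}), $\|\partial_\lambda d\|_N\le C(\|\dot u\|_N+\|u\|_N/\tau)$. It
remains to integrate in $\lambda$.

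c) Let $e$ be as in a), and let $e+\zeta$ be the perturbed error. Then
$\dot\zeta=\A\zeta+b$, with $\A=\int_0^1D_eF(e+\sigma\zeta,g+u)d\sigma$ and
\[
b=F(e,g+u)-F(e,g)-\big(\Xi(g+u)-\Xi(g)\big)\dot g-\Xi(g+u)\dot u+w .
\]
As in b), $|b|\le C(|\dot u|+|u|/\tau)+|w|$. Condition (\ref{small}) holds while
$|\zeta|\le\sqrt\varepsilon$, so the continuity argument of a) gives the claimed
bound on $\zeta$. The change in $d$ is at most $C(|\zeta|+|u|/\tau)$. \epf

The next lemma is what allows the model-free loop to be closed at any order.

\begin{lemma}\label{le:filter}
Let $B=s/(s+a)$ with $a>0$. There is an absolute constant $c_1\ge1$ such that,
for all $k\ge1$,
\[
\Big|\sum_{j=1}^kB^j\Big|\le c_1k,\qquad |1-B^k|\le2c_1k .
\]
\end{lemma}

\pf By time scaling, let $a=1$. Denote the Laguerre polynomials by
$\mathcal L^{(\alpha)}_i$. By the binomial formula, $1-B^j$ has impulse response
$\exp(-t)\mathcal L^{(1)}_{j-1}(t)$. Hence $k-\sum_{j=1}^kB^j$ has impulse
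response
\[
\exp(-t)\mathcal L^{(2)}_{k-1}(t)
=\frac1{(k-1)!\,t}\int_0^\infty\exp(-u)\,u^kJ_2(2\sqrt{ut})\,du ,
\]
where $J_2$ is the Bessel function \cite[(5.1.13), (5.4.1)]{Sze}. The integral
$\int_0^\infty|J_2(2\sqrt{ut})|\,dt/t=2\int_0^\infty|J_2(\sigma)|\,d\sigma/\sigma
=:c_J$ is finite and independent of $u$. So the impulse response has $L_1$ norm
at most $c_Jk$, which proves the first bound with $c_1=1+c_J$. The second
follows by writing $B^k$ as the difference of two consecutive sums. \epf

\subsection{Proof of Theorem \ref{th:main}}

Choose $\kappa=\varepsilon/16$ and $c_a=1/(4C_0c_1)$.

a) \emph{The virtual reference.} Write $\theta=\theta_{k+1}$. It is of class
$C^{k+1}$ and, being an average of past values of $\theta_0$, it stays in the
domain of $\gamma$. The derivative of the $j$-th averaging kernel is a measure
of total variation $j/(2\tau)$. Placing one derivative on each of the first $i$
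kernels gives $|\theta^{(i+1)}|\le i!\,(2\tau)^{-i}\kappa/\tau$ for $i\le k$.
Thus $\tau\|\dot\theta\|_k\le2\kappa$ and $[\theta]_k\le2\kappa$. By (\ref{arc})
and (\ref{comp}), $|\gamma'(\theta)|_k\le\sum_{i\ge0}(i+1)(2\kappa)^i\le2$.
Since arcs are changed only at rest, $v\in C^{k+1}(\R)$,
$v(t)\in\Y_\delta$ and
\begin{equation}\label{beta}
\beta:=\|\dot v\|_k\le\frac{\varepsilon}{4\tau}.
\end{equation}
Take $C_\tau$ large enough that $8C_0\beta\le\eta$ for every such $v$.

\emph{Model-based law.} Let also $\tau\ge2C_0(k+1)$. Law (\ref{mb}) reads
$g_{j+1}=v-\D[g_j]$. Use this formula to define $g_{k+1}$ as well, and put
$u_j=g_{j+1}-g_j$. It is claimed that these signals are well defined and
\begin{equation}\label{ind}
\|u_j\|_{k-j}\le2^{-j}C_0\beta,\qquad j=0,\dots,k .
\end{equation}
For $j=0$, this is Lemma \ref{le:plant}a). Let $1\le j\le k$ and $N=k-j$, and
assume (\ref{ind}) for the smaller indices. Every convex combination $\tilde g$
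of $g_{j-1}$ and $g_j$ satisfies $\|\tilde g-v\|_{N+1}\le2C_0\beta\le\eta/2$. By
(\ref{jets}),
\[
\|\dot{\tilde g}\|_N\le\beta+\frac{2kC_0}{\tau}\beta\le2\beta ,
\]
so $\tilde g$ is slow of order $N$. Since $u_j=\D[g_{j-1}]-\D[g_j]$, Lemma
\ref{le:plant}b) and (\ref{jets}) give
\[
\|u_j\|_N\le C_0\frac{N+2}{\tau}\|u_{j-1}\|_{N+1}\le\tfrac12\|u_{j-1}\|_{N+1},
\]
which proves (\ref{ind}). The plant output is $y=g_k+\D[g_k]=v-u_k$. Together
with Lemma \ref{le:plant}a), this shows that
\begin{equation}\label{nom}
|y-v|\le2^{-k}\le\delta/2,\qquad|g-v|\le\eta/2,\qquad|e|\le\eta/2 .
\end{equation}

\emph{Model-free law.} Let $C_\tau\ge2/c_a$. Put $d_0=d=y-g$ and
$d_j=d_{j-1}-z_j$. Then (\ref{mf}) reads $\dot z_j=ad_j$, so that $d_j=B^jd$ and
\begin{equation}\label{loop}
\dot g=\dot v-a\sum_{j=1}^kB^jd,\qquad g=v-(1-B^k)d,\qquad y-v=B^kd .
\end{equation}
The closed loop is a smooth differential equation driven by $v$, so
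$g\in C^{k+1}$ while the solution exists. Consider a finite horizon on which $g$
is slow of order $k$. By Lemmas \ref{le:plant}a) and \ref{le:filter},
$\|\dot g\|_k\le\beta+\frac14\|\dot g\|_k$. Hence
\[
\|\dot g\|_k\le2\beta\le\frac{\varepsilon}{2\tau},\qquad
\|e\|_k,\ \|d\|_k\le2C_0\beta .
\]
Now $B^k=a^{-k}\big(a/(s+a)\big)^ks^k$, and $a/(s+a)$ has total variation one.
Therefore
\[
|y-v|\le a^{-k}\sup|d^{(k)}|\le\frac{k!}{(a\tau)^k}\|d\|_k
\le\Big(\frac{k}{a\tau}\Big)^k2C_0\beta\le2^{-k}\,2C_0\beta ,
\]
and $|g-v|\le|y-v|+|d|\le4C_0\beta$. This proves (\ref{nom}) on the horizon.
Both inequalities in the definition of slowness hold with a factor two to spare,
and the $z_j$ are bounded. By continuity, the solution exists and $g$ is slow
for all times.

For both laws, (\ref{nom}) and $v\in\Y_\delta$ imply (\ref{con}).

b) The virtual reference equals $\bar r$ after a time at most
$\ell\tau/\kappa+(n_a+1)(T_f+1)$. Since $k\le CL$ and $T_f+1\le C\tau\log L$,
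(\ref{time}) follows from (\ref{nom}).

For (\ref{mb}), suppose that $g_j\to\bar r$ and $\dot g_j\to0$, as is the case
for $j=0$. Lemma \ref{le:plant}a) gives $\hat x_j\to x_{\bar r}$, hence
$\dot{\hat x}_j\to0$. Then $g_{j+1}\to\bar r$ and $\dot g_{j+1}\to0$ by
(\ref{mb}). Convergence of the plant follows by applying the lemma to $g_k$. For
(\ref{mf}), the same lemma and (\ref{loop}) give
$\limsup|\dot g|\le\frac14\limsup|\dot g|<\infty$. So $\dot g$, $e$, $d$ and
$g-v$ all tend to zero.

c) Let $p$ be the sum bounded in the statement. The signal $v$ is unaffected by
the perturbation. For (\ref{mb}) so is $g$, and Lemma \ref{le:plant}c) with
$u=0$ shows that $e$ and $y$ change by at most $C_0p$.

For (\ref{mf}), let $u$ and $\tilde d$ be the changes in $g$ and $d$. By
(\ref{loop}) and Lemma \ref{le:filter},
\[
\|\dot u\|_0\le\frac{\|\tilde d\|_0+p}{4C_0},\qquad
\|u\|_0\le2c_1k\,(\|\tilde d\|_0+p).
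\]
Let $C_\tau\ge8C_0c_1$. As long as $|u|,|\dot u|\le\varepsilon$, Lemma
\ref{le:plant}c) gives $\|\tilde d\|_0\le\frac12(\|\tilde d\|_0+p)+C_0p$. Thus
the changes in $g$, $\dot g$, $e$ and $y$ are at most $Ckp\le Cc_p\delta$. For
$c_p$ small this is below $\frac12\min(\delta,\eta,\varepsilon)$, and by
continuity the bound holds for all times. For both laws, the claim now follows
from (\ref{nom}). \epf

\begin{remark}
Law (\ref{mf}) is the same for all plants with given $M$ and $\eta$. It needs
neither a Lyapunov function nor the thresholds whose computation is the main
design effort in \cite{GN}. A plant that starts far from rest, with a reference
in $\Y_\delta$ that is safe to hold and attracts the state, can wait until the
condition in c) is met.
\end{remark}

\section{Convex / Semialgebraic Constraints}\label{sec:routes}

To use Theorem \ref{th:main}, one needs short routes with few arcs. The convex
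case is immediate.

\begin{proposition}\label{pr:convex}
If $\Y$ and $\G$ are convex, any $v,\bar r\in\Y_\delta$ are joined by one arc of
length $|\bar r-v|$. Hence (\ref{time}) holds with $n_a=1$ and $\ell=|\bar r-v|$.
\end{proposition}

\pf The set $\Y_\delta$ is the intersection of $\G$ with translates of $\Y$, so
it is convex. A segment traveled at unit speed satisfies (\ref{arc}). \epf

A nonconvex set may force a route to bend on many scales between $\delta$ and
$1$. For polynomial constraints, this does not affect the order of the settling
time. Say that $\Y$ has \emph{complexity} $b$ if it is a Boolean combination of
at most $b$ polynomial inequalities of degree at most $b$.

\begin{theorem}\label{th:semi}
Let $\G=[-1,1]^m$ and let $\Y$ be closed and of complexity $b$. Let $W$ be a
connected component of $\Y_{2\delta}$, and let
$W^+=\{v\in\G:\dist(v,W)\le\delta\}\subset\Y_\delta$. Any two points of $W^+$
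are joined by a route in $W^+$ with
\[
n_a\le C',\qquad\ell\le C'\log L,
\]
where $C'$ depends only on $m$ and $b$. Consequently, under the hypotheses of
Theorem \ref{th:main}, set-point changes within $W^+$ have settling time
$O(L\log L)$ with (\ref{mb}) and $O(L^2\log L)$ with (\ref{mf}). The constants
depend only on $M,\eta,m,b$.
\end{theorem}

\pf Below, $O(1)$ means bounded in terms of $m$ and $b$. After adding two
segments of length at most $\delta$, the end points may be taken in $W$.

\emph{Reduction to algebraic functions.} The following facts are standard
\cite[Ch.~2, 9]{BCR}, \cite[Ch.~4]{YC}. By quantifier elimination,
$\Y_{2\delta}$ has complexity $O(1)$. Two points of one of its components are
joined, within that component, by a semialgebraic curve of complexity $O(1)$.
Such a curve splits into $O(1)$ analytic pieces, on each of which a fixed
coordinate of the tangent is largest in modulus.

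Parametrized by that coordinate, a piece is a $1$-Lipschitz map
$\varphi:I\to W$ on a closed interval $I\subset[-1,1]$. It is analytic in the
interior of $I$, and $P_i(\sigma,\varphi_i(\sigma))=0$ for irreducible
polynomials $P_i$ of degree $O(1)$. It suffices to treat one piece.

Let $\Sigma$ be the set of $\sigma\in\mathbb C$ at which, for some $i$, the
leading coefficient or the discriminant of $P_i(\sigma,\cdot)$ vanishes, or
$P_i(\sigma,2)P_i(\sigma,-2)=0$. Since $P_i$ is irreducible and
$|\varphi_i|\le1$, none of these polynomials in $\sigma$ vanishes identically.
So $\Sigma$ has $O(1)$ points. Outside $\Sigma$, each $\varphi_i$ continues
analytically along every path and omits the values $\pm2$.

\emph{Charts.} Let $\psi$ map a real interval $J$ into the interior of $I$.
Suppose that $\psi$ is holomorphic and avoids $\Sigma$ on each open unit disc
centered on $J$. On such a disc, $\varphi_i\circ\psi$ is holomorphic, omits
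$\pm2$ and has modulus at most $1$ at the center. By Schottky's theorem
\cite[Ch.~XII]{Con}, it is bounded by an absolute constant $K\ge1$ on the
concentric disc of radius $1/2$. Cauchy's estimates give
$|(\varphi\circ\psi)^{(j)}|\le K2^jj!$ on $J$. After a linear change of
parameter, $\varphi\circ\psi$ is therefore an arc of length $2K|J|$.

\emph{Covering.} Mark the end points of $I$ and those real parts of points of
$\Sigma$ that lie in $I$. Cut $I$ at the marked points and halfway between
consecutive ones. After a translation and possibly a reflection, each of the
$O(1)$ resulting intervals is $[0,R]$ with $R\le1$, and $\Sigma$ does not meet
the strip $0<\mathrm{Re}\,\sigma<2R$.

Replace the part of the curve with $\sigma\le\min(\delta,R)$ by its chord. This
is an arc of length at most $\delta$ in $W^+$. If $R>\delta$, write
$\sigma=\exp(\rho)$ on the remaining part, and cut the range of $\rho$ at the
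values $\log|\sigma'|$ with $\sigma'\in\Sigma\setminus\{0\}$. This gives $O(1)$
intervals $[\rho_0,\rho_0+\Lambda]$ with $\Lambda\le L$, such that $\Sigma$ does
not meet the annulus $\rho_0<\log|\sigma|<\rho_0+\Lambda$.

The chart $\psi(\theta)=\exp(\theta/2)$ can be used anywhere in this range,
since it maps the unit discs into the strip. Use it on the whole interval if
$\Lambda\le2$, and on the two end subintervals of length one otherwise. In the
latter case, cover the middle part by
\[
\psi(\theta)=\exp\Big(\rho_0+\frac{\Lambda}{1+\exp(-\theta)}\Big),\qquad
|\theta|\le\log(\Lambda-1).
\]
For $|\mathrm{Im}\,\theta|<\pi/2$, the real part of $\exp(-\theta)$ is positive,
so the real part of $1/(1+\exp(-\theta))$ lies in $(0,1)$. Thus $\psi$ takes
values in the annulus and is a chart with $|J|\le2\log L$. In total there are
$O(1)$ arcs, each of length $O(\log L)$. The settling times follow from
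(\ref{time}). \epf

\section{Lower Bounds on the Settling Time}

\subsection{Governors that are safe under a frozen reference}

Call a pair $(x,g)$ \emph{frozen-safe} if the response from $x$ to the constant
reference $g$ satisfies $y(t)\in\Y$ for all $t\ge0$. Call a governor frozen-safe
if $(x(t),g(t))$ is frozen-safe at all times. The E-RG has this property for
every valid choice of Lyapunov function, threshold and feedforward term. So does
any continuous time governor that stays in the maximal output admissible set.

A passage of width of order $\delta$ is described by an open set
$U\subset\R^m$ and a scalar function $\chi\in C^2(U)$ such that
\begin{equation}\label{passage}
|\chi(y)|\le\delta\qquad\forall y\in\Y\cap U .
\end{equation}

\begin{theorem}\label{th:frozen}
Let Assumption \ref{as} hold and let $S\subset U\cap\G$ be compact. Suppose
that, for every $g\in S$, the equilibrium $x_g$ is globally asymptotically
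stable and the pair $\big(D\chi(g)D_xh(x_g,g),\,A(g)\big)$ is observable. There
are $C_S,\delta_0>0$, independent of $\delta$ and $\Y$, such that, if
$\delta\le\delta_0$ and (\ref{passage}) holds, every frozen-safe pair with
$g\in S$ satisfies
\[
|x-x_g|\le C_S\delta,\qquad|f(x,g)|\le C_S\delta .
\]
Hence, if a frozen-safe governor has $g(t)\in S$ on $[t_1,t_2]$, then
\[
t_2-t_1\ge\frac{|x_{g(t_2)}-x_{g(t_1)}|}{C_S\,\delta}-2 .
\]
\end{theorem}

\pf Put $c(g)=D\chi(g)D_xh(x_g,g)$. By observability and compactness, there is
$\sigma_0>0$ such that
$\max_{0\le t\le1}|c(g)\exp(A(g)t)e|\ge2\sigma_0|e|$ for all $g\in S$ and all
$e$. The frozen response from $x_g+e$ satisfies
\[
\chi(y(t))-\chi(g)=c(g)\exp(A(g)t)e+O(|e|^2),
\]
uniformly in $g\in S$ and $t\in[0,1]$. So there is $\rho>0$ such that, for
$|e|\le\rho$, the output stays in $U$ on $[0,1]$ and
$\max_{0\le t\le1}|\chi(y(t))-\chi(g)|\ge\sigma_0|e|$.

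If the pair is frozen-safe, then $g=\lim y(t)\in\Y$. By (\ref{passage}),
$|e|\le\rho$ then implies $|e|\le2\delta/\sigma_0$. Take
$\delta_0<\sigma_0\rho/2$, so that no frozen-safe pair with $g\in S$ has
$|e|=\rho$. None has $|e|>\rho$ either: its frozen response consists of
frozen-safe pairs and converges to $x_g$, so it would cross $|e|=\rho$. This
proves the bound on $e$, and the bound on $f$ follows from $F(0,g)=0$. Finally,
$|x_{g(t_2)}-x_{g(t_1)}|\le2C_S\delta+C_S\delta(t_2-t_1)$. \epf

The bound applies to any crossing of $S$ by a continuous reference. If
$\Y\subset S$ and all equilibria are globally asymptotically stable with unit
static gain, it also applies to references that jump, because then
$g(t)\in\Y$ at all times.

\subsection{Arbitrary controllers}

The next result concerns all input signals, so it covers MPC with an exact model
and unlimited preview.

\begin{theorem}\label{th:all}
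Let $\G=[-1,1]^m$, $\bar r=(1,0,\dots,0)$ and
$\Y=\{y:|y_1|\le2,\ |y_i|\le\delta\ \text{for}\ i\ge2\}$, so that the segment
from $0$ to $\bar r$ lies in $\Y_\delta$. Consider measurable signals $g$ that
satisfy (\ref{con}), starting from rest at the reference $0$, and let $T$ be the
first time at which $y_1=1/2$. There are absolute constants $M_*,c,\delta_0>0$
such that:
\begin{itemize}
\item[a)] for one polynomial plant with $n=m=2$ satisfying Assumption \ref{as}
with $M=M_*$, every such signal has $T\ge L-6$;
\item[b)] for each $\delta\le\delta_0$ there is a polynomial plant satisfying
Assumption \ref{as} with $M=M_*$, of dimension depending on $\delta$, for which
every such signal has $T\ge c\,L\log L$.
\end{itemize}
\end{theorem}

By Proposition \ref{pr:convex}, law (\ref{mb}) completes these transfers in time
$CL\log L$, with $C$ independent of the dimension. Its worst-case order is
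therefore optimal.

\medskip
\pf In both cases, the first channel is $\dot\xi=g_1-\xi$, $y_1=\xi$. By
(\ref{con}), $|g|\le2$, and so $|\xi|\le2$ and $|\dot\xi|\le4$.

a) Let $y_2=\frac{1-s}{1+s}[g_2-g_1^2]+\xi^2$. This plant has unit static gain
and satisfies Assumption \ref{as}. Taking Laplace transforms at $s=1$ gives
$\int_0^\infty\exp(-t)\xi^2dt\le\delta$. Since $\xi\ge1/4$ on $[T,T+1/16]$, it
follows that $\exp(-T-1/16)\le256\,\delta$. Hence $T\ge L-6$.

b) \emph{The plant.} Put $\alpha=L^{-2}$, $\bar\omega=\delta^{-1/2}$ and
$j_*=\lfloor\log_2\sqrt L\rfloor$. Choose a finite $\delta$-dense grid in
$[1,\bar\omega]$. For each $\omega$ in the grid and each
$N\in\{1,2,4,\dots,2^{j_*}\}$, add a channel
\[
y_i=Z_\omega(s)\big[g_i-(g_1/8)^N\big]+(\xi/8)^N,\qquad
Z_\omega(s)=\frac{(s-\alpha)^2+\omega^2}{(\alpha^2+\omega^2)(s+1)^2}.
\]
The static gain is one because $Z_\omega(0)=1$. One has
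$Z_\omega=b_0+b_1/(s+1)+b_2/(s+1)^2$ with $|b_0|,|b_1|,|b_2|\le5$. Realize it by
two unit lags in series, so that $|\exp(At)|\le(1+t)\exp(-t)$. For
$|\sigma|\le4$, the $j$-th derivative of $(\sigma/8)^N$ is at most
$j!\binom Nj8^{-j}2^{j-N}\le j!$. Each component of $F$, $H$ and $x_g$ involves a
bounded number of variables. Hence Assumption \ref{as} holds in the maximum
norm with an absolute constant.

\emph{Powers of $\xi$ are almost band-limited.} Fix one of the values of $N$.
Let $P(t)=\exp(-\alpha t)\xi(t)^N$ for $t\ge0$ and $P(t)=0$ for $t<0$. This
function is Lipschitz. Below, $E$ denotes factors of size $\exp(o(L))$ as
$\delta\to0$, uniformly in $N\le\sqrt L$ and in $g$. The $L_1$ norms of $P$ and
$tP$ and the $L_2$ norm of $\dot P$ are at most $E$.

Evaluate the Laplace transform of $y_i$ at the zero $\alpha+\mathrm i\omega$ of
$Z_\omega$. This shows that the Fourier transform of $P$ satisfies
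$|\hat P(\omega)|\le8^N\delta/\alpha$ on the grid. Since $|\hat P'|\le E$ and $P$
is real, $|\hat P(\omega)|\le E\delta$ for $1\le|\omega|\le\bar\omega$. By
Plancherel and Cauchy--Schwarz,
$\int_{|\omega|>\bar\omega}|\hat P|\le E\bar\omega^{-1/2}$. Hence
$\int_{|\omega|\ge1}|\hat P|\le E\delta^{1/4}$. For $\delta$ small, the entire
function
$Q(z)=\frac1{2\pi}\int_{-1}^1\hat P(\omega)\exp(\mathrm i\omega z)\,d\omega$
therefore satisfies
\begin{equation}\label{band}
|P-Q|\le\exp(-L/5)\ \text{ on }\R,\qquad
|Q(z)|\le\exp(2L)\ \text{ for }|\mathrm{Im}\,z|\le L .
\end{equation}

\emph{Each halving of $\log(1/|\xi|)$ takes a time of order $L$.} One may assume
$T\le L^2$. For $j=0,\dots,j_*$, let $t_j$ be the first time at which
$|\xi|=\exp(-2^{-j}L/5)$. For $\delta$ small, these levels are below $1/2$, so
$t_0<\dots<t_{j_*}<T$. Fix $j<j_*$ and take $N=2^j$. Then
\begin{equation}\label{levels}
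|P|\le\exp(-L/5)\ \text{ on }(-\infty,t_j],\qquad
|P(t_{j+1})|\ge\exp(-1-L/10).
\end{equation}
Consider the disc $|z-t_j|<L$, slit along $(t_j-L,t_j]$. The harmonic measure of
the circle, seen from the point $t_j+\sigma$ with $\sigma>0$, depends only on
$\sigma/L$. It tends to zero with $\sigma/L$, since the tip of the slit is a
regular boundary point. It is thus at most $1/100$ for $\sigma\le c_2L$, where
$c_2>0$ is absolute.

By (\ref{band}) and (\ref{levels}), $|Q|\le2\exp(-L/5)$ on the slit and
$|Q|\le\exp(2L)$ on the circle. As $\log|Q|$ is subharmonic, the two-constants
theorem \cite[Sec.~4.3]{Ran} gives, for $0<\sigma\le c_2L$ and $L$ large,
\[
\log|Q(t_j+\sigma)|\le\tfrac{99}{100}\big(\log2-L/5\big)+\tfrac{2}{100}L
\le-L/6 .
\]
Then $|P(t_j+\sigma)|\le2\exp(-L/6)<\exp(-1-L/10)$. By (\ref{levels}), this
forces $t_{j+1}-t_j>c_2L$. Summing over $j$ gives
$T\ge c_2Lj_*\ge c\,L\log L$. \epf

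\section{Examples}

\subsection{Linear Systems}

Consider two double integrators under PD control,
$\ddot y_i=k_{pi}(g_i-y_i)-k_{di}\dot y_i$, with positive gains and no
closed-loop pole in common. They must move from $(0,0)$ to $(1,1)$ while staying
synchronized:
\[
\Y=\{y:\ |y|\le2,\ |y_1-y_2|\le2\delta\}.
\]
These constraints are polytopic, as in \cite{GN}. Take $S=\G=[-2,2]^2$,
$U=\R^2$ and $\chi=(y_1-y_2)/2$. The system is observable from $\chi$, because
each axis is observable from its position and the two spectra are disjoint. By
Theorem \ref{th:frozen}, every frozen-safe governor has $|\dot y|\le C_S\delta$
for small $\delta$, and needs a time at least $(1-\delta)/(C_S\delta)$. The
diagonal segment lies in $\Y_\delta$. So law (\ref{mf}) settles in time
$O(L^2\log L)$, knowing the gains only through $M$.

\subsection{Robotic Systems}

Consider a manipulator with revolute joints and mass matrix $\mathcal M(q)$,
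under the law $u=G(q)-K_P(q-g)-K_D\dot q$. Here $G$ is the gravity torque and
$K_P,K_D$ are positive definite. The closed loop is analytic and has unit static
gain from $g$ to $q$. Its linearization
$\mathcal M(g)\ddot{\tilde q}+K_D\dot{\tilde q}+K_P\tilde q=0$ is exponentially
stable, so Assumption \ref{as} holds. If the gravity torque is strictly within
the actuator limits over the operating range, these limits follow from
(\ref{con}) for $\eta$ small.

Let the joint ranges be compact intervals in $(-\pi,\pi)$. Use affine functions
of $\tan(q_i/2)$ as outputs, and transform the references in the same way, so
that $\G=[-1,1]^m$. The forward kinematics is then rational. Keeping polyhedral
links out of the interior of polyhedral obstacles thus defines a closed
semialgebraic set $\Y$. By Theorem \ref{th:semi}, any two configurations
connected with clearance $2\delta$ can be joined in time $O(L\log L)$, uniformly
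in the placement of the obstacles.

In contrast, Theorem \ref{th:frozen} limits any frozen-safe governor to joint
speeds $O(\delta)$ while its reference is in an observable passage. By the
Hautus test, a passage is observable when no mode shape of the linearized loop
is tangent to its walls.

\section{Conclusions and Future Works}

For analytic, exponentially stable plants with unit static gain to the tightly
constrained output, closed-form governors can cross passages of clearance
$\delta$ in a time polylogarithmic in $1/\delta$. The model-based law has the
best worst-case order available to any controller. Requiring the applied
reference to be safe when frozen raises the time along an observable passage to
order at least $1/\delta$. These statements concern small $\delta$. The
constants have not been optimized, and the E-RG may well be faster at moderate
clearances.

Two questions remain open. The factor $\log L$ has been proved necessary only
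when the dimension of the plant may grow, so for a fixed plant the worst order
lies between $L$ and $L\log L$. It is also not known whether a model-free
governor must pay the additional factor $L$.

\end{document}
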